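\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Superlinear Rate of the\\ Centralized Circumcentered Reflection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended centralized circumcentered reflection method (ecCRM) is known to converge superlinearly for two convex sets in $\RR^n$ with $C^1$ boundaries and a common interior point. We determine the rate. The quotients of consecutive errors always belong to $\ell^{n/2}$, so the error after $k$ steps is eventually below $k^{-2k/n}$. Conversely, every positive sequence in $\ell^{n/2}$ is asymptotically equal to the quotient sequence of some such problem. Both statements cover the classical cCRM. The upper bound needs neither smoothness nor an interior point: it holds under an error bound when the normal cone at the limit has dimension at most two, and it can fail when that dimension is three. With a polyhedral kernel, the bound holds in nonasymptotic form for all closed convex sets that satisfy an error bound.

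\medskip\noindent\textbf{Keywords} Convex feasibility $\cdot$ Circumcenter methods $\cdot$ Superlinear rates

\medskip\noindent\textbf{Mathematics Subject Classification (2020)} 65K05 $\cdot$ 90C25 $\cdot$ 52A20
\end{abstract}

\section{Introduction}

Given closed convex sets $X,Y\subset\RR^n$, $n\ge2$, with a common point, we consider the problem
\begin{equation}
\text{find } z\in S:=X\cap Y .
\end{equation}
Behling, Bello-Cruz, Iusem and Santos \cite{BBIS} introduced the centralized circumcentered reflection method (cCRM) and proved that it converges superlinearly when $\operatorname{int}S\neq\varnothing$ and the boundaries are smooth near the limit $\bar z$. Barros \cite[Theorems 4.9 and 4.10]{Barros} extended this to ecCRM, a family with a free kernel and free step sizes, for $C^1$ boundaries. Relaxed variants are studied in \cite{GBH}. The theorems of \cite{BBIS,Barros} say that the quotients $q_k=\|z_{k+1}-\bar z\|/\|z_k-\bar z\|$ tend to zero, but not how fast. The superlinear rates that we know of require second-order information. Bello-Cruz \cite{BC} obtains quadratic convergence of cCRM for $C^2$ boundaries. Pang \cite{Pang1,Pang2}, whose method stores many supporting half-spaces, obtains multi-step superlinear convergence for nonsmooth sets, and a rate under a second-order condition.

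Since a $C^1$ normal can have an arbitrarily poor modulus of continuity, one might expect that $q_k$ can decay arbitrarily slowly. In this work we show that convexity prevents this. Under weaker hypotheses than those of \cite[Theorem 4.9]{Barros}, we prove that
\begin{equation}\label{eq:main}
\sum_{k\ge0}q_k^{\,n/2}<\infty
\qquad\text{and}\qquad
\|z_k-\bar z\|^{1/k}=o\bigl(k^{-2/n}\bigr)
\end{equation}
(Theorem~\ref{thm:main}). This is exact: every positive sequence in $\ell^{n/2}$ occurs, up to a factor $1+o(1)$, as the quotient sequence of cCRM on a $C^1$ problem with $\operatorname{int}S\ne\varnothing$ (Theorem~\ref{thm:sharp}). For a kernel built from Pang's method, an error bound alone yields \eqref{eq:main}, with explicit constants (Theorem~\ref{thm:poly}). After recalling the method (Section~\ref{sec:alg}), we prove a summability property of the supporting hyperplanes of an arbitrary convex set (Section~\ref{sec:defect}). The rates follow in Section~\ref{sec:order} and the matching examples in Section~\ref{sec:examples}.

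\subsection{Preliminaries}

For a nonempty closed convex set $C$, we write $P_C$ for the projection, $R_C:=2P_C-\operatorname{Id}$ for the reflection, and
\[
\NN_C(x):=\{v\mid \ip{v}{y-x}\le0\ \ \forall\,y\in C\}
\]
for the normal cone at $x\in C$. Thus $z-P_Cz\in\NN_C(P_Cz)$, and
\begin{equation}\label{eq:pyth}
\|P_Cz-y\|^2\le\|z-y\|^2-\|z-P_Cz\|^2\qquad\forall\,y\in C.
\end{equation}
The dimension of a cone is that of its linear span. As in \cite{Barros}, we set
\[
\delta(z):=\max\{\dist(z,X),\dist(z,Y)\},\qquad \dd(z):=\dist(z,S).
\]

\begin{definition}[Error bound]
The error bound holds at $\bar z\in S$ if there are $\omega\in(0,1)$ and a ball $V$ centered at $\bar z$ such that
\begin{equation}\tag{EB}\label{eq:EB}
\omega\,\dd(z)\le\delta(z)\qquad\forall\,z\in V.
\end{equation}
\end{definition}

It holds at every point of $S$ when $\operatorname{int}S\neq\varnothing$; see, e.g., \cite[Lemma 2.3]{BC}. We also need two known facts about Fej\'er monotonicity. For the second, compare \cite{BKW,Pang1}.

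\begin{lemma}[Fej\'er geometry]\label{lem:fejer}
Let $\bar z\in S$ and
\[
F:=\{u\in\RR^n\mid \|\bar z-s\|\le\|u-s\|\ \ \forall\,s\in S\}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $u\in F$, then $\|u-\bar z\|\le2\dd(u)$. Hence, under \eqref{eq:EB},
\begin{equation}\label{eq:lower}
\delta(u)\ge\tfrac{\omega}{2}\|u-\bar z\|\qquad\forall\,u\in F\cap V.
\end{equation}
\item If $u_j\in F\setminus\{\bar z\}$, $u_j\to\bar z$ and $(u_j-\bar z)/\|u_j-\bar z\|\to h$, then $h\in\NN_S(\bar z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply the triangle inequality through $s=P_Su$. For (ii), the inequality defining $F$ reads $2\ip{u_j-\bar z}{s-\bar z}\le\|u_j-\bar z\|^2$. Divide by $\|u_j-\bar z\|$ and pass to the limit.
\end{proof}

\section{The ecCRM Algorithm}\label{sec:alg}

The circumcenter $\operatorname{circ}(a,b,c)$ is the point of $\operatorname{aff}\{a,b,c\}$ equidistant from $a$, $b$ and $c$. A point $w$ is \emph{strictly centralized} if $\ip{w-P_Xw}{w-P_Yw}<0$.

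\begin{definition}[ecCRM \cite{Barros}]
A kernel $T:\RR^n\to Y$ is \emph{admissible} if $\|Tz-s\|\le\|z-s\|$ for all $z\in\RR^n$ and $s\in S$. Given such a kernel, step sizes $(\alpha_k)\subset(0,1)$ and $z_0\in\RR^n$, ecCRM computes
\[
y_k=Tz_k,\qquad w_k=\alpha_ky_k+(1-\alpha_k)P_Xy_k,\qquad
z_{k+1}=\operatorname{circ}(w_k,R_Xw_k,R_Yw_k).
\]
\end{definition}

For $m\ge1$, we call $(P_YP_X)^m$ and $(P_YP_X)^mP_Y$ the \emph{alternating kernels of depth $m$}. They are admissible and satisfy $\operatorname{Im}T\subset P_Y(X)$. The choice $T=P_YP_X$, $\alpha_k\equiv1/2$ is cCRM, and $P_YP_XP_Y$ is the deep kernel of \cite{Barros}. The following facts are contained in \cite[Lemma 1.3 and Section 3]{Barros}.

\begin{proposition}\label{prop:basic}
The ecCRM iterates are well defined and converge to some $\bar z\in S$. Moreover, for every $k$:
\begin{enumerate}[label=(\roman*)]
\item $\|z_{k+1}-s\|\le\|w_k-s\|\le\|y_k-s\|\le\|z_k-s\|$ for all $s\in S$.
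\item $P_Xw_k=P_Xy_k$. If $w_k$ is not strictly centralized, then $w_k\in Y$ and $z_{k+1}=P_Xy_k$.
\item If $\operatorname{Im}T\subset P_Y(X)$ and $y_k\notin S$, then $w_k$ is strictly centralized.
\end{enumerate}
\end{proposition}

From now on $\bar z$ denotes the limit, and
\[
r_k:=\|z_k-\bar z\|,\qquad q_k:=r_{k+1}/r_k\quad(q_k:=0\text{ if }r_k=0).
\]
By (i), the points $z_k,y_k,w_k$ lie in the set $F$ of Lemma~\ref{lem:fejer}, within distance $r_k$ of $\bar z$. In particular $\dd(z_k)\le r_k\le2\dd(z_k)$, so \eqref{eq:main} is equivalent to the same statement for the distances $\dd(z_k)$.

For general nonsmooth sets we will use $m$ steps of Pang's supporting half-space method \cite{Pang1,Pang2} as a kernel.

\begin{definition}[Polyhedral kernel]\label{def:poly}
Given $z$, set $u_0:=z$. For $0\le j<m$, let $p_j$ be whichever of $P_Xu_j$, $P_Yu_j$ is farther from $u_j$ (the first in case of a tie), and set
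\[
H_j:=\{u\mid\ip{u_j-p_j}{u-p_j}\le0\},\qquad u_{j+1}:=P_{H_0\cap\dots\cap H_j}(u_j).
\]
The \emph{polyhedral kernel of depth $m$} is $T_mz:=P_Yu_m$.
\end{definition}

Each $H_j$ contains $S$, and $\dist(u_j,H_j)=\delta(u_j)$. So \eqref{eq:pyth} gives
\begin{equation}\label{eq:inner}
\|u_{j+1}-s\|^2\le\|u_j-s\|^2-\delta(u_j)^2\qquad\forall\,s\in S,
\end{equation}
and $T_m$ is admissible.

\section{Supporting hyperplanes near the limit}\label{sec:defect}

In this section $C\subset\RR^n$ is any closed convex set containing $\bar z$. Suprema over the empty set are $0$.

\begin{definition}[Defect]
For $r>0$, let
\[
\sigma_C(r):=\frac1r\sup\bigl\{\ip{v}{x-\bar z}\ \big|\ x\in C,\ \|x-\bar z\|\le r,\ v\in\NN_C(x),\ \|v\|=1\bigr\}.
\]
\end{definition}

The number $\ip{v}{x-\bar z}\ge0$ is the distance from $\bar z$ to a supporting hyperplane at $x$. Pang proved that $\sigma_C(r)\to0$ as $r\to0$; see \cite[Theorem 3.4]{Pang2}. We show that the defect can be large at only a limited number of scales, because each such scale uses up part of a bounded monotone quantity. That quantity is a multiple of the mean width, which has been used in a similar way to bound the length of self-contracted curves \cite{MP,DDDL}.

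Translate so that $\bar z=0$, and let $B$ be the closed unit ball. For $t>0$ put
\begin{gather*}
K_t:=(t^{-1}C)\cap B,\qquad
W(t):=\frac1{\vol(5B)}\int_{5B}\max_{y\in K_t}\ip uy\,du,\\
\varphi(t):=\frac1t\sup\bigl\{\ip vx\ \big|\ x\in C,\ \|x\|=t,\ v\in\NN_C(x),\ \|v\|=1\bigr\}.
\end{gather*}
Since $C$ is convex and contains $0$, the sets $K_t$ shrink as $t$ grows. Hence $W$ is nonincreasing, with values in $[0,5]$.

\begin{lemma}[Cost of one scale]\label{lem:scale}
For every $t>0$,
\[
\varphi(t)^{n/2}\le4\cdot15^n\,\bigl(W(t)-W(2t)\bigr).
\]
\end{lemma}

\begin{proof}
Take $x,v$ as in the definition of $\varphi(t)$. Set $p:=x/t\in K_t$ and $\varepsilon:=\ip vp$. We may assume $\varepsilon\in(0,1]$. Let $y\in K_{2t}$. From $2ty\in C$ we get $\ip v{2ty-x}\le0$, and we also have $\|y\|\le1=\|p\|$. Therefore
\[
\ip v{p-y}\ge\frac\varepsilon2,\qquad \ip p{p-y}\ge\frac12\|p-y\|^2 .
\]
Consider the set
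\[
U:=\bigl\{ap+bv+\zeta\ \big|\ a,b\in[1,2],\ \|\zeta\|^2\le\varepsilon/2\bigr\}\subset5B .
\]
For $u=ap+bv+\zeta\in U$ and $y\in K_{2t}$,
\[
\ip u{p-y}\ge\frac12\|p-y\|^2+\frac\varepsilon2-\|\zeta\|\,\|p-y\|
\ge\frac\varepsilon2-\frac{\|\zeta\|^2}2\ge\frac\varepsilon4 .
\]
So the integrand of $W(t)$ exceeds that of $W(2t)$ by at least $\varepsilon/4$ on $U$, and it is nowhere smaller. This gives
\begin{equation}\label{eq:gain}
W(t)-W(2t)\ge\frac\varepsilon4\cdot\frac{\vol U}{5^n\kappa_n},
\end{equation}
where $\kappa_j$ is the volume of the unit ball of $\RR^j$, with $\kappa_0=1$.

If $\varepsilon>1/2$, then $U$ contains a ball of radius $1/2$. If $\varepsilon\le1/2$, then $U$ contains the orthogonal product of a parallelogram of area $\sqrt{1-\varepsilon^2}\ge1/2$ with an $(n-2)$-dimensional ball of radius $\sqrt{\varepsilon/2}$. Since $\kappa_{n-2}=n\kappa_n/(2\pi)\ge\kappa_n/\pi$, this product has volume at least $\pi^{-1}2^{-n/2}\kappa_n\varepsilon^{(n-2)/2}$. In both cases $\vol U\ge3^{-n}\kappa_n\varepsilon^{(n-2)/2}$. Insert this in \eqref{eq:gain} and take the supremum over $x$ and $v$.
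\end{proof}

\begin{proposition}[Summability of the defect]\label{prop:sum}
Let $(\rho_k)$ be a finite or infinite sequence of positive numbers with $\rho_{k+1}\le\rho_k/2$. Then
\[
\sum_k\sigma_C(\rho_k)^{n/2}\le80\cdot450^{n/2}.
\]
In particular, $\sigma_C(r)\to0$ as $r\to0$.
\end{proposition}

\begin{proof}
For $j\in\mathbb Z$, let $\varphi_j$ be the supremum of $\varphi$ on $[2^j,2^{j+1})$. By Lemma~\ref{lem:scale} and the monotonicity of $W$,
\[
\sum_j\varphi_j^{n/2}\le4\cdot15^n\sum_j\bigl(W(2^j)-W(2^{j+2})\bigr)\le40\cdot15^n .
\]
If $r\in[2^i,2^{i+1})$, then
\[
\sigma_C(r)=\sup_{0<t\le r}\frac tr\,\varphi(t)\le\sup_{j\le i}2^{j+1-i}\varphi_j .
\]
Since $n/2\ge1$, it follows that
\[
\sigma_C(r)^{n/2}\le2^{n/2}\sum_{j\le i}2^{j-i}\varphi_j^{n/2}.
\]
Each interval $[2^i,2^{i+1})$ contains at most one $\rho_k$. Summing over $i$ gives the bound $2^{n/2}\cdot2\cdot40\cdot15^n=80\cdot450^{n/2}$. The last claim follows because every positive null sequence has a subsequence to which the bound applies.
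\end{proof}

\section{Convergence order of ecCRM}\label{sec:order}

Write $\sigma:=\max\{\sigma_X,\sigma_Y\}$, with both defects taken at the limit $\bar z$. We replace smoothness and interiority by the following condition.

\begin{assumption}\label{ass:two}
The error bound \eqref{eq:EB} holds at $\bar z$, and either
\begin{enumerate}[label=(\alph*)]
\item $\dim\NN_S(\bar z)\le2$, or
\item $Y=\bar z+L$ for a linear subspace $L$, and $\dim(\NN_S(\bar z)\cap L)\le1$.
\end{enumerate}
\end{assumption}

\begin{remark}[Scope]\label{rem:scope}
Under \eqref{eq:EB} we have $\NN_S(\bar z)=\NN_X(\bar z)+\NN_Y(\bar z)$. Indeed, a unit vector $v\in\NN_S(\bar z)$ satisfies
\[
\omega\ip v{z-\bar z}\le\omega\,\dd(z)\le\dist(z,X)+\dist(z,Y)\qquad\forall\,z\in V,
\]
and the subdifferential sum rule gives the nontrivial inclusion. So (a) holds if $X$ and $Y$ each have at most one supporting hyperplane at $\bar z$, and (b) holds if $X$ has this property and $Y$ is affine. Thus Assumption~\ref{ass:two} follows from \cite[Assumption 4.6]{Barros}, and from the hypotheses of either of \cite[Theorems 3.1(b) and 4.1]{BC}. It also allows both sets to have a corner at $\bar z$. For $n=2$ it is just \eqref{eq:EB}.
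\end{remark}

\begin{lemma}[Advance by the circumcenter]\label{lem:step}
Let Assumption~\ref{ass:two} hold. For all large $k$ such that $w_k$ is strictly centralized,
\[
q_k\le\frac5\omega\,\sigma(r_k).
\]
\end{lemma}

\begin{proof}
Translate so that $\bar z=0$. Suppose that the inequality fails for infinitely many such $k$, and consider only these. Then $z_{k+1}\neq0$ and $w_k\notin X\cup Y$, so we may define
\[
a_k:=\frac{w_k-P_Xw_k}{\dist(w_k,X)},\qquad
b_k:=\frac{w_k-P_Yw_k}{\dist(w_k,Y)},\qquad
h_k:=\frac{z_{k+1}}{r_{k+1}}.
\]
Along a subsequence these converge to unit vectors $a,b,h$. Passing to the limit in the normal cone inequalities gives $a,b\in\NN_S(0)$, and Lemma~\ref{lem:fejer}(ii) gives $h\in\NN_S(0)$.

The point $z_{k+1}$ is equidistant from $w_k$, $R_Xw_k$ and $R_Yw_k$, which means that
\begin{equation}\label{eq:bisect}
\ip{a_k}{z_{k+1}}=\ip{a_k}{P_Xw_k},\qquad \ip{b_k}{z_{k+1}}=\ip{b_k}{P_Yw_k}.
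\end{equation}
Both projections have norm at most $r_k$, so both right-hand sides lie in $[0,\sigma(r_k)r_k]$. We divide by $r_{k+1}$ and use $\sigma(r_k)/q_k<\omega/5$ to obtain
\begin{equation}\label{eq:small}
|\ip ah|\le\omega/5,\qquad|\ip bh|\le\omega/5 .
\end{equation}

\emph{Case (a).} Since the right-hand sides in \eqref{eq:bisect} are nonnegative, \eqref{eq:lower} gives, for large $k$,
\[
\ip{a_k+b_k}{w_k}\ge\dist(w_k,X)+\dist(w_k,Y)\ge\tfrac\omega2\|w_k\| .
\]
Hence $\|a+b\|\ge\omega/2$. Centralization gives $\ip ab\le0$, so the least eigenvalue of the Gram matrix of $a,b$ is
\[
1+\ip ab=\tfrac12\|a+b\|^2\ge\omega^2/8 .
\]
Thus $a,b$ form a basis of the span of $\NN_S(0)$. This span contains $h$, so $\ip ah^2+\ip bh^2\ge\omega^2/8$, contradicting \eqref{eq:small}.

\emph{Case (b).} Here $Y=L$. Since $y_k\in L$ and $y_k-w_k$ is a positive multiple of $a_k$, the vector $b_k$ is a nonzero multiple of $P_{L^\perp}a_k$. Therefore
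\[
z_{k+1}\in w_k+\operatorname{span}\{a_k,b_k\}=y_k+\operatorname{span}\{P_La_k,b_k\}.
\]
By \eqref{eq:bisect}, $\ip{b_k}{z_{k+1}}=0$. So $z_{k+1}\in L$, and $h\in L$. Next, for large $k$,
\[
\ip{a_k}{y_k}\ge\dist(y_k,X)=\delta(y_k)\ge\tfrac\omega2\|y_k\|>0,
\]
whence $\|P_La\|\ge\omega/2$. As $S\subset L$, both $P_La$ and $h$ belong to $\NN_S(0)\cap L$, so they are collinear. Then $|\ip ah|=\|P_La\|\ge\omega/2$, contradicting \eqref{eq:small}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Rate for $\operatorname{Im}T\subset P_Y(X)$]\label{thm:main}
Let $T$ be admissible with $\operatorname{Im}T\subset P_Y(X)$, let $(\alpha_k)\subset(0,1)$ be arbitrary, and let Assumption~\ref{ass:two} hold at the limit $\bar z$ of the ecCRM iterates. Then
\[
\sum_{k\ge0}q_k^{\,n/2}<\infty\qquad\text{and}\qquad\|z_k-\bar z\|^{1/k}=o\bigl(k^{-2/n}\bigr).
\]
\end{theorem}

\begin{proof}
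We may assume that $r_k>0$ for all $k$. Then no $y_k$ lies in $S$, since $F\cap S=\{\bar z\}$ and $\|y_k-\bar z\|\ge r_{k+1}$. By Proposition~\ref{prop:basic}(iii) and Lemma~\ref{lem:step}, $q_k\le5\sigma(r_k)/\omega$ for large $k$. Since $\sigma(r_k)\to0$, eventually $r_{k+1}\le r_k/2$. Proposition~\ref{prop:sum}, applied to $X$ and to $Y$ along a tail of $(r_k)$, now gives $\sum_k\sigma(r_k)^{n/2}<\infty$. This proves the first claim.

For the second, use $(k!)^{1/k}\ge k/e$ and the arithmetic--geometric mean inequality:
\[
\frac ke\Bigl(\frac{r_k}{r_0}\Bigr)^{n/(2k)}
\le\Bigl(\prod_{j<k}(j+1)\,q_j^{n/2}\Bigr)^{1/k}
\le\sum_{j<k}\frac{j+1}k\,q_j^{n/2}.
\]
The right-hand side tends to $0$ by dominated convergence.
\end{proof}

For other kernels, the steps that are not strictly centralized are controlled by $\alpha_k$, as in \cite[Theorem 4.10]{Barros}.

\begin{theorem}[Rate for vanishing step sizes]\label{thm:alpha}
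Let $T$ be any admissible kernel, let $\alpha_k\to0$, and let Assumption~\ref{ass:two} hold at $\bar z$. Then there is $(\varepsilon_k)\in\ell^{n/2}$ such that
\[
q_k\le\max\{\varepsilon_k,\,2\alpha_k/\omega\}\qquad\text{for all large }k.
\]
In particular the convergence is superlinear, and \eqref{eq:main} holds if $(\alpha_k)\in\ell^{n/2}$.
\end{theorem}

\begin{proof}
Assume again that $r_k>0$ for all $k$, and put $\varepsilon_k:=5\sigma(r_k)/\omega$. Let $k$ be large. If $w_k$ is strictly centralized, then $q_k\le\varepsilon_k$. Otherwise $w_k\in Y$ and $z_{k+1}=P_Xy_k\in X$, so \eqref{eq:lower} yields
\[
\tfrac\omega2r_{k+1}\le\delta(z_{k+1})\le\|z_{k+1}-w_k\|=\alpha_k\dist(y_k,X)\le\alpha_kr_k .
\]
Hence $q_k\to0$, and Proposition~\ref{prop:sum} shows that $(\varepsilon_k)\in\ell^{n/2}$.
\end{proof}

The schedule $\alpha_k=1/(k+2)$ tested in \cite{Barros} belongs to $\ell^{n/2}$ for every $n\ge3$.

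Alternating kernels can be merely linear when $\dim\NN_S(\bar z)=3$ (Proposition~\ref{prop:three}). The polyhedral kernel removes this restriction. The pigeonhole argument on normals in the next proof is due to Pang \cite[Theorem 3.10]{Pang2}.

\begin{theorem}[Rate for arbitrary convex sets]\label{thm:poly}
Run ecCRM with $T=T_m$ and any $(\alpha_k)\subset(0,1)$. Suppose that \eqref{eq:EB} holds at $\bar z$ and that $m>(1+8/\omega)^n$. Then \eqref{eq:main} holds. If $z_0\in V$, then moreover
\[
\sum_{k\ge0}q_k^{\,n/2}\le160\Bigl(\frac{1800}\omega\Bigr)^{n/2},
\qquad
r_k\le r_0\left[\frac{1800}\omega\Bigl(\frac{160}k\Bigr)^{2/n}\right]^k\quad\forall\,k\ge1.
\]
\end{theorem}

\begin{proof}
Translate so that $\bar z=0$. After discarding finitely many iterates we may assume that $z_0\in V$. Fix $k$ with $r_{k+1}>0$, and let $u_j,p_j,H_j$ be as in Definition~\ref{def:poly} for $z=z_k$. By \eqref{eq:inner} and Proposition~\ref{prop:basic}(i), every $u_j$ lies in $F$ and satisfies $r_{k+1}\le\|u_j\|\le r_k$. Thus $\delta(u_j)\ge\frac\omega2\|u_j\|>0$.

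Put $v_j:=(u_j-p_j)/\delta(u_j)$ for $j<m$. The $m$ balls of radius $\omega/8$ around these unit vectors lie in $(1+\omega/8)B$, so by volume they cannot be disjoint. Hence $\|v_i-v_j\|\le\omega/4$ for some $i<j$. Using $\|p_i\|\le r_k$, $u_j\in H_i$ and $\ip{v_j}{u_j}\ge\delta(u_j)$, we obtain
\[
\sigma(r_k)r_k\ge\ip{v_i}{p_i}\ge\ip{v_i}{u_j}\ge\ip{v_j}{u_j}-\tfrac\omega4\|u_j\|\ge\tfrac\omega4\|u_j\|\ge\tfrac\omega4r_{k+1}.
\]
So $q_k\le4\sigma(r_k)/\omega$.

Next, \eqref{eq:inner} and \eqref{eq:EB} give $\dd(u_{j+1})^2\le(1-\omega^2)\dd(u_j)^2$. Since $m>64/\omega^2$,
\[
r_{k+1}\le\|u_m\|\le2\dd(u_m)\le2e^{-32}r_k\le r_k/2 .
\]
Proposition~\ref{prop:sum} therefore applies to the sequence of all positive $r_k$, and gives $\sum\sigma(r_k)^{n/2}\le160\cdot450^{n/2}$. This proves the bound on the series. The bound on $r_k$ follows from $(r_k/r_0)^{n/(2k)}\le\frac1k\sum_{j<k}q_j^{n/2}$, and \eqref{eq:main} follows as in Theorem~\ref{thm:main}.
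\end{proof}

\begin{remark}[Comparison with earlier rates]
Pang's superlinear result \cite[Corollary 3.11]{Pang2} assumes $\NN_X(\bar z)\cap(-\NN_Y(\bar z))=\{0\}$, which is stronger than \eqref{eq:EB}, and gives no rate for general sets. Theorem~\ref{thm:poly} reaches relative accuracy $\eta$ in $O(\log(1/\eta)/\log\log(1/\eta))$ iterations, uniformly over all problems with given $n$ and $\omega$ and all $z_0\in V$. As in Pang's result, the depth is exponential in $n$. We have not optimized the constants, and we do not claim that the exponent is sharp for this kernel.

If $\sigma(r)=O(r)$, as under Pang's second-order condition, then the one-step bounds in Theorems~\ref{thm:main} and~\ref{thm:poly} give $r_{k+1}=O(r_k^2)$. An affine set has zero defect, and a boundary with Lipschitz outer unit normal $\nu$ satisfies
\[
\ip{\nu(x)}{x-\bar z}\le\ip{\nu(x)-\nu(\bar z)}{x-\bar z}=O(\|x-\bar z\|^2).
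\]
We thus recover the quadratic order in \cite{BC}, though not its constants.
\end{remark}

\section{Worst-Case Examples}\label{sec:examples}

We now show that Theorem~\ref{thm:main} is sharp. All examples have the form
\begin{equation}\label{eq:epi}
X=\{(\xi,t)\in\RR^{n-1}\times\RR\mid t\ge f(\xi)\},\qquad Y=\{(\xi,t)\mid t\le0\},
\end{equation}
with $f:\RR^{n-1}\to\RR$ convex. Throughout, $T$ is an alternating kernel of fixed depth $m$.

\begin{lemma}[One step on an epigraph]\label{lem:epi}
Let $g\ne0$, and let $\xi-\xi^+$ be a positive multiple of $g$. Put
\[
\ell:=\ip g{\cdot-\xi^+},\qquad\theta:=(1+\|g\|^2)^{-1},\qquad\xi^{(i)}:=\xi^++\theta^i(\xi-\xi^+).
\]
Suppose that $\ell\le f$, with equality at $\xi^{(1)},\dots,\xi^{(m+1)}$. Then one ecCRM step, with any step size, maps $(\xi,0)$ to $(\xi^+,0)$.
\end{lemma}

\begin{proof}
For $0\le i\le m$, let $\lambda_i:=\ell(\xi^{(i+1)})>0$. Since $1-\theta=\theta\|g\|^2$,
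\[
(\xi^{(i)},0)-(\xi^{(i+1)},\lambda_i)=\lambda_i(g,-1),
\]
and this vector is normal to $X$ at $(\xi^{(i+1)},\lambda_i)$. So $P_X(\xi^{(i)},0)=(\xi^{(i+1)},\lambda_i)$, and $T(\xi,0)=(\xi^{(m)},0)$.

The centralized point $w$ lies strictly between $(\xi^{(m)},0)$ and $(\xi^{(m+1)},\lambda_m)$. Hence $w-P_Xw$ and $w-P_Yw$ are positive multiples of $(g,-1)$ and $(0,1)$. The hyperplanes bisecting $[w,R_Xw]$ and $[w,R_Yw]$ are the graph of $\ell$ and $\{t=0\}$. The point $(\xi^+,0)$ lies on both and belongs to $w+\operatorname{span}\{(g,-1),(0,1)\}$, so it is the circumcenter.
\end{proof}

The gradients of $f$ will be chosen by repeatedly cutting caps off a convex body.

\begin{lemma}[Choice of gradients]\label{lem:caps}
Let $A:=(16\sqrt n)^{(n-2)/2}$, and let $\eta_k>0$ satisfy $A\sum_k\eta_k^{n/2}\le1/2$. Then there is a convergent sequence $(g_k)\subset[1,2]^{n-1}$ such that, with $h_k:=g_k/\|g_k\|$,
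\begin{equation}\label{eq:caps}
\ip{g_j}{h_k}\le\|g_k\|-\eta_k\qquad\forall\,j>k.
\end{equation}
\end{lemma}

\begin{proof}
In $\RR^{n-1}$, a cap of height $\eta$ of a ball of radius $R\le2\sqrt n$ lies in a box with one side $\eta$ and $n-2$ sides $2\sqrt{2R\eta}$. Its volume is therefore at most $A\eta^{n/2}$. Choose integers $0=k_0<k_1<\cdots$ with
\[
A\sum_{k\ge k_i}\eta_k^{n/2}\le2^{-ni-1}.
\]
Starting from $Q_0:=[1,2]^{n-1}$, we build nested compact sets $Q_k$ such that $Q_{k_i}$ has volume at least $2^{-ni}$ and lies in a cube of side $2^{-i}$.

Let $k_i\le k<k_{i+1}$. Take a point $g_k$ of largest norm in $Q_k$, and set
\[
Q_k':=\{g\in Q_k\mid\ip g{h_k}\le\|g_k\|-\eta_k\}.
\]
The part removed lies in a cap of height $\eta_k$ of the ball of radius $\|g_k\|$ centered at $0$. The total volume removed since step $k_i$ is thus at most $2^{-ni-1}$, and $\vol Q_k'\ge2^{-ni-1}$. If $k+1<k_{i+1}$, put $Q_{k+1}:=Q'_k$. Otherwise, split the current cube into $2^{n-1}$ closed cubes of half the side, and let $Q_{k+1}$ be the intersection of $Q_k'$ with one that captures the most volume. Then $\vol Q_{k+1}\ge2^{-n(i+1)}$, as required.

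For $j>k$ we have $g_j\in Q_k'$, which is \eqref{eq:caps}. The diameters of the $Q_k$ tend to $0$, so $(g_k)$ converges.
\end{proof}

We will use the convex extension theorem of Azagra and Mudarra.

\begin{lemma}[{\cite[Theorem 1.10]{AM}}]\label{lem:AM}
Let $D\subset\RR^{n-1}$ be compact, let $f:D\to\RR$, and let $G:D\to\RR^{n-1}$ be continuous. Suppose that $f(x)-f(y)\ge\ip{G(y)}{x-y}$ for all $x,y\in D$, and that equality implies $G(x)=G(y)$. Then $f$ has a convex $C^1$ extension to $\RR^{n-1}$ whose gradient equals $G$ on $D$.
\end{lemma}

\begin{theorem}[Characterization of the attainable rates]\label{thm:sharp}
Fix $n\ge2$, an alternating kernel $T$ and step sizes $(\alpha_k)\subset(0,1)$. For a sequence $(\varepsilon_k)$ of positive numbers, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are closed convex sets $X,Y\subset\RR^n$, with $C^1$ boundaries and $\operatorname{int}S\neq\varnothing$, and a starting point for which $q_k/\varepsilon_k\to1$.
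\item $\sum_k\varepsilon_k^{n/2}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Remark~\ref{rem:scope} show that (i) implies (ii). Assume (ii), and set
\[
\tau_0:=(1+4n)^{-m-1},\qquad\eta_k:=5\sqrt n\,\varepsilon_k/\tau_0 .
\]
Changing finitely many $\varepsilon_k$ does not affect (i). So we may assume that $\varepsilon_k\le1/2$ for all $k$ and that Lemma~\ref{lem:caps} applies. Let $g_k,h_k$ be as in that lemma, and let $g_\infty:=\lim g_k$. Define
\[
t_0:=1,\qquad t_{k+1}:=\varepsilon_kt_k,\qquad\xi_k:=\sum_{i\ge k}t_ih_i ,
\]
and note that
\begin{equation}\label{eq:tail}
\sum_{i>k}t_i\le2\varepsilon_kt_k .
\end{equation}
We construct $f$ so that the iterates are $(\xi_k,0)$. Put
\begin{align*}
\ell_k&:=\ip{g_k}{\cdot-\xi_{k+1}},& I_k&:=\{\xi_{k+1}+\tau t_kh_k\mid\tau_0\le\tau\le1\},\\
\ell_\infty&:=\ip{g_\infty}\cdot,& I_\infty&:=\{0\}.
\end{align*}
We claim that
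\begin{equation}\label{eq:dominate}
\ell_j<\ell_k\ \text{ on }I_k\qquad\text{for all distinct }j,k\in\{0,1,\dots,\infty\}.
\end{equation}
All the vectors $g_i,h_i$ have positive entries. For $k=\infty$, this gives $\ell_j(0)=-\ip{g_j}{\xi_{j+1}}<0$, as claimed. Now let $k$ be finite and $\xi=\xi_{k+1}+\tau t_kh_k\in I_k$, so that $\ell_k(\xi)=\tau t_k\|g_k\|>0$. If $j<k$, then $\xi_{j+1}-\xi$ is a nonnegative combination of the $h_i$, and $\ell_j(\xi)\le0$. If $k<j\le\infty$, then \eqref{eq:caps}, which passes to the limit $j=\infty$, and \eqref{eq:tail} give
\[
\ell_j(\xi)\le\tau t_k\ip{g_j}{h_k}+\|g_j\|\sum_{i>k}t_i
\le\ell_k(\xi)-\tau_0t_k\eta_k+4\sqrt n\,\varepsilon_kt_k<\ell_k(\xi).
\]
This proves \eqref{eq:dominate}.

By \eqref{eq:dominate}, the sets $I_k$ are pairwise disjoint. They are compact and shrink to $0$, so $D:=\bigcup_{k\le\infty}I_k$ is compact. Define $f:=\ell_k$ and $G:=g_k$ on $I_k$. The map $G$ is locally constant on $D\setminus\{0\}$, and it is continuous at $0$ because $g_k\to g_\infty$. For $x\in I_k$ and $y\in I_j$,
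\[
f(x)-f(y)-\ip{G(y)}{x-y}=\ell_k(x)-\ell_j(x)\ge0,
\]
with equality only if $j=k$. By Lemma~\ref{lem:AM}, $f$ extends to a convex $C^1$ function. Each $\ell_k$ is tangent to this extension, so $\ell_k\le f$ everywhere.

The sets \eqref{eq:epi} have $C^1$ boundaries. Since $f(0)=0$ and $\nabla f(0)=g_\infty\ne0$, the function $f$ takes negative values, and $\operatorname{int}S\neq\varnothing$. Since $(1+\|g_k\|^2)^{-m-1}\ge\tau_0$, Lemma~\ref{lem:epi} applies with $(g,\xi,\xi^+)=(g_k,\xi_k,\xi_{k+1})$. Starting from $z_0=(\xi_0,0)$, we obtain $z_k=(\xi_k,0)\to0$. Finally, \eqref{eq:tail} gives $|r_k-t_k|\le2\varepsilon_kt_k$. Hence $r_k/t_k\to1$ and $q_k/\varepsilon_k\to1$.
\end{proof}

\begin{remark}[The exponent is exact]
For $\varepsilon_k=\bigl((k+2)\log^2(k+2)\bigr)^{-2/n}$, Theorem~\ref{thm:sharp} produces a $C^1$ problem with $r_k=k^{-(2/n+o(1))k}$. By Theorem~\ref{thm:main}, on any fixed problem satisfying Assumption~\ref{ass:two}, cCRM achieves $r_k\le\eta$ within
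\[
\Bigl(\frac n2+o(1)\Bigr)\frac{\log(1/\eta)}{\log\log(1/\eta)}\qquad(\eta\to0)
\]
iterations. The example attains this count, including the constant $n/2$. The same is true for every alternating kernel and every choice of step sizes.
\end{remark}

Finally, the dimension in Assumption~\ref{ass:two}(a) cannot be raised. The example adapts the familiar zigzag of subgradient projections; see, e.g., \cite[Section 4]{Pang2}.

\begin{proposition}[Linear convergence in dimension three]\label{prop:three}
For every alternating kernel and every $c\in(0,1)$, there are polyhedra $X,Y\subset\RR^3$ with $\operatorname{int}S\ne\varnothing$, and a starting point, such that $q_k=c$ for all $k$ and all step sizes.
\end{proposition}

\begin{proof}
Take unit vectors $a,b\in\RR^2$ with $\ip ab=-c$, and $\gamma>0$ with $(1+\gamma^2)^{m+1}\le2$. Use \eqref{eq:epi} with $f:=\gamma\max\{\ip a\cdot,\ip b\cdot\}$. Since $f(-a-b)<0$, we have $\operatorname{int}S\ne\varnothing$.

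Let $\xi$ satisfy $\ip b\xi=0$ and $\mu:=\ip a\xi>0$, and put $\xi^+:=\xi-\mu a$. At $\xi^++\tau\mu a$, the forms $\ip a\cdot$ and $\ip b\cdot$ take the values $\tau\mu$ and $(1-\tau)c\mu$. The first is the larger for $\tau\ge1/2$. So Lemma~\ref{lem:epi} applies with $g=\gamma a$, and $(\xi,0)$ is mapped to $(\xi^+,0)$.

Now $\ip a{\xi^+}=0$ and $\ip b{\xi^+}=c\mu>0$, so the argument repeats with $a$ and $b$ exchanged. Since $\|\xi\|=\mu/\sqrt{1-c^2}$ and $\|\xi^+\|=c\mu/\sqrt{1-c^2}$, each step multiplies the norm by $c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} D.~Azagra and C.~Mudarra. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. \emph{Proc. London Math. Soc.}, 114:133--158, 2017. Numbering as in arXiv:1507.03931.

\bibitem{Barros} P.~Barros. Deep centralization for the circumcentered reflection method. arXiv:2512.05324, 2025.

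\bibitem{BKW} H.~H. Bauschke, M.~Krishan Lal, and X.~Wang. Directional asymptotics of Fej\'er monotone sequences. \emph{Optim. Lett.}, 17, 2023.

\bibitem{BBIS} R.~Behling, Y.~Bello-Cruz, A.~N. Iusem, and L.-R. Santos. On the centralization of the circumcentered-reflection method. \emph{Math. Program.}, 205:337--371, 2024.

\bibitem{BC} Y.~Bello-Cruz. Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition. arXiv:2604.11450, version of December 2026.

\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25, 2015.

\bibitem{GBH} V.~Guigues, R.~Behling, and A.~Henarejos. Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination. arXiv:2610.13713, 2026.

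\bibitem{MP} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38, 1991.

\bibitem{Pang1} C.~H.~J. Pang. Set intersection problems: supporting hyperplanes and quadratic programming. \emph{Math. Program.}, 149, 2015. arXiv:1212.6843.

\bibitem{Pang2} C.~H.~J. Pang. Improved analysis of algorithms based on supporting halfspaces and quadratic programming for the convex intersection and feasibility problems. arXiv:1406.4008, 2014.

\end{thebibliography}

\end{document}
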